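# Compressed Odd Sketches Are Asymptotically Optimal among XOR Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Odd Sketch of Mitzenmacher, Pagh and Pham summarizes a set by $n$ parity bits. The exclusive-or of two sketches yields an estimate of the size of the symmetric difference. We determine the smallest worst-case mean square error attainable by *any* sketch with this XOR property. We assume fully random hashing, a large universe, and a known bound $m$ on the difference, and we let $n\to\infty$ with $n/m$ bounded.

The optimum is $(1+o(1))\,mV(n/m)$ for an explicit function $V$, and it is attained by storing a syndrome of a longer Odd Sketch. As the number $\beta=n/m$ of bits per differing element grows, $V(\beta)\sim 2e\,2^{-\beta}$, whereas the Odd Sketch gives $2/\beta$. For Jaccard similarities above a known threshold $J_0\to1$, the mean square error is about $4.916(1-J_0)^2/n$. This is optimal among XOR sketches of minhashes that rely only on the collision probability.

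**Keywords:** Set similarity; Linear sketches; Fisher information

## 1. INTRODUCTION

Near-duplicate detection and set reconciliation both compare sets $S_1,S_2\subseteq\Omega$ that differ in few elements. The quantity of interest is either $|S_1\Delta S_2|$ or the Jaccard similarity $J=|S_1\cap S_2|/|S_1\cup S_2|$. A summary is especially useful here if the common elements cancel.

An $n$-bit *XOR sketch* assigns a vector $g_x\in\mathbb F_2^n$ to each $x\in\Omega$ and represents $S$ by $sk(S)=\bigoplus_{x\in S}g_x$. These are exactly the maps that satisfy $sk(S_1)\oplus sk(S_2)=sk(S_1\Delta S_2)$. The vectors may depend in any way on a shared random seed, whose length is not counted. The estimator sees the seed and $sk(S_1)\oplus sk(S_2)$. Seeing both sketches does not help in the worst case, since the estimator can simulate the situation where $S_1$ is uniformly random. We study the following question:

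*How accurate can an $n$-bit XOR sketch be, and which sketch is the most accurate?*

### 1.1 Earlier Schemes

#### 1.1.1 Odd Sketches

The Odd Sketch [19] hashes the elements to $n$ bins and keeps the parity of each bin. The main result of [19] is that it estimates a difference of size $m=O(n)$ with variance $O(n)$. Jaccard similarity is handled by sketching the annotated minhashes [3] of the two sets.

Wang, Meng and Xu [21] add subsampling and compute the variance to first order. Without subsampling it is about $2m^2/n$ when $n/m$ is large. With the best sampling rate it is about $6.18\,m^2/n$ when $m\gg n$.

For $J$ near 1, the estimator of [19] has variance about $8.39(1-J)^2/n$ (see Section 4). Taking exclusive-ors of 1-bit minhashes, an idea of Li and König [17], lowers this constant to $6.18$ when the group size is optimized.

#### 1.1.2 Syndromes and lower bounds

Körner and Marton [16] showed that a sparse exclusive-or of two vectors can be recovered from their syndromes. This has been used for distributed estimation [7] and testing [12]. Hashing to parities and then recovering the difference also appears in protocols for Hamming distance [13] and set reconciliation [10]. Our construction combines these known ideas. The main new part of this paper is the proof that, with the right parameters, no XOR sketch does better.

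Hadar, Liu, Polyanskiy and Shayevitz [11] prove a local lower bound of $(1-|\rho|)^2/(2n\ln2)$ for estimating a correlation $\rho$ with any $n$-bit protocol. This has the order of the bounds above, with constant $0.72$. Amari [1] compared encoders by their Fisher information, and Chen, Watanabe and Yu [5] proved that parities are optimal when each party sends a single bit. The best linear code is known for certain testing problems [6, 9]. Pettie and Wang [20] used the ratio of entropy to Fisher information to compare cardinality sketches. We know of no earlier determination of the optimal error of $n$-bit XOR sketches.

### 1.2 Our contribution

Let $h$ be the binary entropy in bits. For $\theta>0$ put

$$p_\theta=\frac{1-e^{-\theta/2}}2,\qquad A(\theta)=\frac{e^\theta-1}{\theta},\qquad B(\theta)=\frac{4h(p_\theta)}{\theta}.$$

A bin with Poisson load $\theta/4$ is odd with probability $p_\theta$. Per element, its parity has entropy $B(\theta)$ and carries Fisher information $1/A(\theta)$ about the logarithm of the load.

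Lemma 5 shows that $B$ decreases from $\infty$ to $0$ and that $AB$ has a unique minimizer $\theta^*$. Numerically,

$$\theta^*\approx0.969,\qquad C^*=A(\theta^*)B(\theta^*)\approx4.916,\qquad \beta^*=B(\theta^*)\approx2.913 .$$

Define

$$F(\beta)=\begin{cases}\beta/C^*, & 0\le\beta\le\beta^*,\\ 1/A(B^{-1}(\beta)), & \beta\ge\beta^*,\end{cases}\qquad\qquad V(\beta)=\frac1{F(\beta)}-1 .$$

Consider the mean square error (MSE) of an estimate of $|S_1\Delta S_2|$, maximized over pairs with $|S_1\Delta S_2|\le m$. Let $R_{\rm xor}(m,n)$ be its infimum over all $n$-bit XOR sketches and all estimators, biased or not.

**THEOREM 1.** *Let $n\to\infty$ with $n/m$ bounded and $|\Omega|\ge m^5$. Then*

$$R_{\rm xor}(m,n)=(1+o(1))\,m\,V(n/m).$$

*The upper bound holds for every finite universe. It uses one evaluation of a fully random hash function per element, and $n\,\mathrm{polylog}\,n$ further time for encoding and estimation.*

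Thus the optimal MSE is asymptotic to $C^*m^2/n-m$ when $n\le\beta^*m$. For large $\beta$ we have $V(\beta)\sim2e\,2^{-\beta}$, so each further bit per differing element halves the error.

For Jaccard similarity we use the two-stage design of [19]. The first stage gives the two sets values $X_1,\dots,X_k$ and $Y_1,\dots,Y_k$ from a finite alphabet with at least two letters. The pairs $(X_i,Y_i)$ are independent and identically distributed, with $\Pr[X_i=Y_i]=J$. A *collision scheme* chooses any $k$ and applies an XOR sketch to the sets $\{(i,X_i)\}$ and $\{(i,Y_i)\}$. Its error is maximized over all such distributions with $J\ge J_0$.

**THEOREM 2.** *As $n\to\infty$ and $J_0\to1$, the optimal worst-case MSE of an $n$-bit collision scheme is $(C^*+o(1))(1-J_0)^2/n$.*

Our method also limits what can be gained by giving up the XOR property. Define $R_{\rm grp}$ like $R_{\rm xor}$, but let the $g_x$ lie in any abelian group of order at most $2^n$, with the estimator seeing $sk(S_1)-sk(S_2)$. This covers sketches made of modular counters. Define $R_{\rm all}$ by allowing arbitrary $n$-bit summaries, with the estimator seeing both.

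**THEOREM 3.** *Under the assumptions of Theorem 1,*

$$R_{\rm grp}\ge(C_1-o(1))\,m^2/n-m,$$

*where $C_1\approx4.57$ is defined in Section 3.5. If moreover $n/m\to\beta>0$, then*

$$\liminf R_{\rm grp}/m\ge(2e-\varepsilon_\beta)2^{-\beta},\qquad \liminf R_{\rm all}/m\ge(4-\varepsilon_\beta)2^{-\beta},$$

*where $\varepsilon_\beta\to0$ as $\beta\to\infty$.*

For $m\gg n$ our sketch is therefore within 8% of every sketch over an abelian group. As $\beta\to\infty$ it becomes optimal in that class, and comes within a factor $e/2\approx1.36$ of every summary.

## 2. COMPRESSED ODD SKETCHES

### 2.1 Construction

We start from an Odd Sketch with $N>n$ bins. A fully random hash function keeps each element with probability $q$ and sends each kept element to a uniform bin. The exclusive-or of two such arrays is sparse when the sets are similar. We therefore store only a linear image of the array.

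**Algorithm 1** Compressed Odd Sketch$(S,N,q)$

1. Start with the zero vector $w\in\mathbb F_2^N$.
2. For each $x\in S$ that the hash function keeps, flip the bit of $w$ in the bin of $x$.
3. Return $syn(w)$, where $syn$ is the linear map of Lemma 1.

Both steps are linear, so this is an XOR sketch. The map $syn$ is the syndrome form of a concatenated code [8, 16]. We write $|z|$ for the Hamming weight of $z$.

**LEMMA 1.** *Fix $p\in(0,1/2)$ and $\eta\in(0,1)$. For large $N$ there is a random linear map $syn$ from $\mathbb F_2^N$ to at most $(h(p)+\eta)N$ bits with the following property. If $z$ is independent of $syn$ and its distribution is invariant under permutations of the coordinates, then $\min(|z|,pN)$ can be computed from $syn(z)$ with probability at least $1-N^{-2}$. Encoding and decoding take time $N\,\mathrm{polylog}\,N$.*

PROOF. Choose $p'\in(p,1/2)$ with $h(p')\le h(p)+\eta/4$, and let $\gamma=\eta/8$. Cut $z$ into $L=\lceil N/b\rceil$ blocks of $b=\lceil\log_2N\rceil$ bits, padding the last with zeros. Call a block *light* if its weight is at most $p'b$. There are at most $2^{h(p')b}$ light blocks.

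Take a random binary matrix $G$ with $b$ columns and $\lceil(h(p')+\gamma)b\rceil$ rows. A light block is *ambiguous* if another light block has the same image under $G$. Each is ambiguous with probability at most $2^{-\gamma b}$. By Markov's inequality, for at least half of all $G$ the ambiguous fraction of every light weight class is at most $2(b+1)2^{-\gamma b}=o(1)$. Fix such a $G$. It can be tested, and inverted on light blocks, with a table of $O(N)$ entries.

The vector $syn(z)$ has three parts:

- the image of each block under $G$;
- the Reed–Solomon syndrome of the blocks, viewed as symbols of $\mathbb F_{2^b}$, with $2(\lceil\gamma L\rceil+1)$ check symbols;
- $3b$ uniformly random parities of $z$.

All parts are $\mathbb F_2$-linear, and their total length is at most $(h(p)+5\eta/8+o(1))N$.

The decoder guesses each block from the table. It uses the second part to correct up to $\lceil\gamma L\rceil+1$ wrong guesses, and tests the result $\hat z$ against the third part. It returns $\min(|\hat z|,pN)$ if these steps succeed, and $pN$ otherwise. Fast Reed–Solomon algorithms [15] give the time bound.

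Condition on $|z|=t$. If $t>pN$, the output is wrong only if some $\hat z\ne z$ passes the test. This has probability at most $N^{-3}$.

If $t\le pN$, consider instead independent bits of mean $t/N$. A full block is then heavy or ambiguous with probability $o(1)$, uniformly in $t$. By Hoeffding's inequality, more than $\gamma L$ full blocks are so with probability $e^{-\Omega(L)}$. Otherwise $\hat z=z$. The independent bits have weight exactly $t$ with probability at least $1/(N+1)$, and are then distributed as $z$. Hence the failure probability is at most $(N+1)e^{-\Omega(L)}$. ∎

### 2.2 Estimation

Fix $\theta>0$, $p\in(p_\theta,1/2)$ and $\eta\in(0,1)$. Set $N=\lfloor n/(h(p)+\eta)\rfloor$, so that the sketch fits in $n$ bits. Let $z$ be the exclusive-or of the two uncompressed arrays, and let $y=1-2|z|/N$.

#### 2.2.1 Estimating the size of a difference

Put $u=\theta/(4m)$ and $q=uN$, so that an element reaches a given bin with probability $u$. Our choice of $\theta$ will ensure $q\le1$. If $|S_1\Delta S_2|=s\le m$, then $\mathbf E[y]=\rho_s$, where $\rho_s=(1-2u)^s$. We use the estimator of [19], truncated at $m$:

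$$\hat s=\frac{\ln\max(y,\rho_m)}{\ln(1-2u)}. \tag{1}$$

Since $\rho_m\to1-2p_\theta>1-2p$, for large $n$ this is a function of $\min(|z|,pN)$. Lemma 1 therefore lets us compute it from the compressed sketches.

#### 2.2.2 Estimating Jaccard similarity

Put $j=\lceil\theta/(2(1-J_0))\rceil$ and $k=jN$. We keep each annotated value $(i,X_i)$ with probability $1/2$, as decided by a hash function, and send it to the fixed bin $\lceil i/j\rceil$. Each index then contributes a 1 to $z$ independently with probability $(1-J)/2$. So the bits of $z$ are independent and identically distributed, and $\mathbf E[y]=J^j$. We use

$$\hat J=\max(y,J_0^j)^{1/j}. \tag{2}$$

Since $J_0^j\to1-2p_\theta$, Lemma 1 again applies. Only the collision probability was used, so the scheme also works for weighted Jaccard similarity with consistent weighted sampling [14].

### 2.3 Analysis

#### 2.3.1 Concentration

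For fixed $\epsilon\in(0,1)$, both settings satisfy

$$\Pr\big[y<(1-\epsilon)\mathbf E[y]\big]\le e^{-\Omega(N)}. \tag{3}$$

Note that $\mathbf E[y]$ is bounded away from 0. In Section 2.2.2, (3) is then Hoeffding's inequality.

In Section 2.2.1, the number $K$ of kept elements of the difference is binomial with mean $sq\le\theta N/4$. For fixed $\epsilon'>0$ it is within $\epsilon'N$ of its mean except with probability $e^{-\Omega(N)}$. Given such a $K$, the mean of $y$ is $(1-2/N)^K=\rho_s+O(\epsilon')+o(1)$. Moving one element changes $y$ by at most $4/N$, so McDiarmid's inequality gives (3).

#### 2.3.2 Variance bound

In Section 2.2.1, two given bins have equal parity exactly when together they receive an even number of elements. Hence

$$\mathbf E[y^2]=\frac1N+\Big(1-\frac1N\Big)(1-4u)^s.$$

Also $\rho_s^2\ge(1-4u)^s(1+4u^2s)$. With $\tau=4us\le\theta$, these give

$$N\,\mathbf{Var}[y]\le1-(1-4u)^s(1+q\tau).$$

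Both $(1-4u)^s$ and $\rho_s^2$ equal $e^{-\tau}+o(1)$, uniformly in $s\le m$. Moreover $4u^2N=q\theta/m$, and $e^\tau-1-q\tau$ increases with $\tau$. Therefore

$$\frac{\mathbf{Var}[y]}{4u^2\rho_s^2}\le\frac{m\,(e^\tau-1-q\tau+o(1))}{q\theta}\le(1+o(1))\,m\Big(\frac{A(\theta)}q-1\Big). \tag{4}$$

### 2.4 Accuracy of the estimators

*Upper bound in Theorem 1.* By passing to subsequences we may assume $n/m\to\beta\in[0,\infty)$. Take $\theta=\theta^*$ if $\beta\le\beta^*$, and $\theta=B^{-1}(\beta)$ otherwise. Then $\beta\le B(\theta)$, so $q\to\beta\theta/(4(h(p)+\eta))<1$.

If decoding succeeds and $y\ge(1-\epsilon)\rho_s$, the mean value theorem gives

$$|\hat s-s|\le\frac{|y-\rho_s|}{2u(1-\epsilon)\rho_s}.$$

In all other cases the error is at most $m$. By (3) and Lemma 1, these cases add $O(m^2/N^2)=o(m^2/n)$ to the MSE, which is negligible compared with (4). Now let $\epsilon,\eta\to0$ and $p\to p_\theta$ sufficiently slowly. By (4), the MSE is at most

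$$(1+o(1))\,m\big(A(\theta)B(\theta)\,m/n-1\big)=(1+o(1))\,mV(n/m).$$

*Upper bound in Theorem 2.* Take $\theta=\theta^*$. Here $\mathbf{Var}[y]=(1-J^{2j})/N$. Outside the same exceptional events, $|\hat J-J|\le|y-J^j|/(j(1-\epsilon)J^j)$. The error never exceeds $1-J_0$. So the MSE is at most

$$\frac{J_0^{-2j}-1}{(1-\epsilon)^2j^2N}+O\Big(\frac{(1-J_0)^2}{N^2}\Big).$$

In the same limit this is $(C^*+o(1))(1-J_0)^2/n$, because $AB=4h(p_\theta)(e^\theta-1)/\theta^2$.

## 3. LOWER BOUNDS

We insert random elements one at a time, so that the sketch performs a random walk. We measure how visible each element remains as others arrive, and bound both Fisher information and entropy in terms of this visibility. We then show that, in an XOR sketch, no element does better than it would in a single parity bit.

### 3.1 The random walk of a sketch

Let $g_x$, for $x\in\Omega$, be elements of a finite abelian group. Let $Z_r$, $r\ge0$, be the continuous-time walk that makes each of the steps $+g_x$ and $-g_x$ at rate $\mu/2$. Its total rate is $T=\mu|\Omega|$. Write $P_r$ for its distribution, where $P_0$ is arbitrary for now. The support of $P_r$ is the same for all $r>0$. Define

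$$I=\sum_z\frac{(\partial_rP_r(z))^2}{P_r(z)}\bigg|_{r=1},$$

the Fisher information of $Z_1$ about $\ln T$. Terms $0/0$ are read as 0.

For an element $x$, with $g=g_x$, put

$$d_r(z)=P_r(z)-P_r(z+g),\qquad \sigma_r(z)=P_r(z)+P_r(z+g),\qquad M_x(r)=\frac12\sum_z\frac{d_r(z)^2}{\sigma_r(z)}.$$

The number $M_x(r)\in[0,1]$ is the *visibility* of $x$ at time $r$. We also need the increasing convex function

$$\Psi(M)=2\sqrt M\,\operatorname{artanh}\sqrt M=\sum_{k\ge1}\frac{2M^k}{2k-1}.$$

Finally, set

$$a_x=\Big(\int_0^1\frac{dr}{M_x(r)}\Big)^{-1},\qquad b_x=\frac1{\ln2}\int_0^1\Psi(M_x(r))\,dr .$$

If $g_x=0$, then $a_x=b_x=0$. The next proof uses the standard method of interpolation along a Markov semigroup [2]. We write $H$ for entropy in bits.

**LEMMA 2.** *We have $I\le\mu\sum_xa_x$ and $\mu\sum_xb_x\le H(P_1)-H(P_0)$.*

PROOF. The generator is $\mathcal L=\mu\sum_x\mathcal L_x$, where $\mathcal L_x\phi(z)=\frac12(\phi(z+g_x)+\phi(z-g_x))-\phi(z)$. The operators $\mathcal L_x$ commute.

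Let $\phi=\partial_r\ln P_r|_{r=1}$ on the support. Put $\phi_r=e^{(1-r)\mathcal L}\phi$ and $\delta_x=\mathbf E[\mathcal L_x\phi(Z_1)]$. Then

$$I=\mathbf E[\phi(Z_1)^2]=\mu\sum_x\delta_x.$$

Fix $x$ and let $D_r(z)=\phi_r(z+g_x)-\phi_r(z)$. By commutativity, for *every* $r\in(0,1]$,

$$\delta_x=\mathbf E[\mathcal L_x\phi_r(Z_r)]=\frac12\sum_zd_r(z)D_r(z).$$

Cauchy–Schwarz gives $\delta_x^2\le M_x(r)\Gamma_x(r)$, where $\Gamma_x(r)=\frac12\sum_z\sigma_r(z)D_r(z)^2$. If $\delta_x\neq0$, we divide by $M_x(r)$ and integrate to get

$$\delta_x^2\le a_x\int_0^1\Gamma_x(r)\,dr.$$

This also holds trivially if $\delta_x=0$. On the other hand,

$$\frac d{dr}\mathbf E[\phi_r(Z_r)^2]=\mathbf E\big[(\mathcal L(\phi_r^2)-2\phi_r\mathcal L\phi_r)(Z_r)\big]=\mu\sum_x\Gamma_x(r),$$

so $\mu\sum_x\int_0^1\Gamma_x\le I$. A second use of Cauchy–Schwarz yields $I^2=(\mu\sum_x\delta_x)^2\le(\mu\sum_xa_x)\,I$. This proves the first claim.

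For the second, summation by parts gives

$$\ln2\cdot\frac d{dr}H(P_r)=\mu\sum_x\frac12\sum_zd_r(z)\ln\frac{P_r(z)}{P_r(z+g_x)}=\mu\sum_x\sum_z\frac{\sigma_r(z)}2\,\Psi\Big(\frac{d_r(z)^2}{\sigma_r(z)^2}\Big).$$

Since $\sigma_r/2$ is a probability distribution, Jensen's inequality bounds this below by $\mu\sum_x\Psi(M_x(r))$. Integrating over $r$ finishes the proof. ∎

Suppose that $H(P_1)-H(P_0)\le n$, and that $a_x\le\Phi(b_x)$ for all $x$, where $\Phi$ is concave and nondecreasing. Lemma 2 and Jensen's inequality then give

$$I\le T\,\Phi(n/T). \tag{5}$$

### 3.2 Comparison with a single parity bit

An element in a parity bit of load $\theta/4$ has visibility $e^{-\theta r}$. Part (a) of the next lemma says that in every XOR sketch the visibility is submultiplicative. Part (b) is needed only for Theorem 3, and adapts a projection argument known from proofs of Stam's inequality (see [18]).

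**LEMMA 3.** *Suppose $Z_0=0$ and $g=g_x\ne0$. Then $M=M_x$ is continuous, $M(0)=1$, and $0<M(r)<1$ for $r>0$. Moreover:*

*(a) If $g+g=0$, then $M(r+s)\le M(r)M(s)$.*

*(b) In any abelian group, $Q=1/M-1$ satisfies $Q(r+s)\ge Q(r)+Q(s)$.*

PROOF. Continuity follows from $d_r^2/\sigma_r\le\sigma_r$, and $M(0)=1$ is immediate. All Fourier coefficients of $P_r$ are positive, so $P_r$ is not invariant under translation by $g$. Hence $M>0$. For $r>0$ both $P_r(0)$ and $P_r(g)$ are positive, so $M<1$.

(a) Since $P_{r+s}=P_r*P_s$ and $g+g=0$, we have $d_r*d_s=2d_{r+s}$ and $\sigma_r*\sigma_s=2\sigma_{r+s}$. By Cauchy–Schwarz, at every point

$$\frac{(d_r*d_s)^2}{\sigma_r*\sigma_s}\le\frac{d_r^2}{\sigma_r}*\frac{d_s^2}{\sigma_s}.$$

Summing over the group gives $4M(r+s)\le4M(r)M(s)$.

(b) For a function $f$, put

$$\delta_r(f)=\tfrac12\big(\mathbf E f(Z_r)-\mathbf E f(Z_r-g)\big),\qquad v_r(f)=\tfrac12\big(\mathbf{Var} f(Z_r)+\mathbf{Var} f(Z_r-g)\big).$$

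The variance of $f$ under $\sigma_r/2$ is $\delta_r^2+v_r$. Cauchy–Schwarz gives $\delta_r^2\le M(r)(\delta_r^2+v_r)$. That is, $v_r\ge Q(r)\delta_r^2$, with equality for $f=d_r/\sigma_r$.

Take $f=d_{r+s}/\sigma_{r+s}$. Write $Z_{r+s}=Z'+Z''$, with independent summands distributed as $Z_r$ and $Z_s$. Let $f_1(z)=\mathbf E f(z+Z'')$ and $f_2(z)=\mathbf E f(Z'+z)$. Then

$$\delta_r(f_1)=\delta_s(f_2)=\delta_{r+s}(f)=M(r+s)>0.$$

Centered functions of $Z'$ and of $Z''$ are orthogonal, so $v_{r+s}(f)\ge v_r(f_1)+v_s(f_2)$. Dividing by $M(r+s)^2$ proves the claim. ∎

The first step of the next proof is a classical observation on superadditive functions [4].

**LEMMA 4.** *Let $w\ge0$ be continuous on $[0,1]$, with $w(r+s)\ge w(r)+w(s)$ whenever $r+s\le1$. Put $\theta=2\int_0^1w$. Then every convex $C^2$ function $\varphi$ on $[0,\infty)$ satisfies*

$$\int_0^1\varphi(w(r))\,dr\ge\int_0^1\varphi(\theta r)\,dr .$$

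PROOF. Let $W(t)=\int_0^tw$. Integrating $w(r)+w(t-r)\le w(t)$ over $r\in[0,t]$ gives $2W(t)\le tW'(t)$. So $W(t)/t^2$ is nondecreasing. Hence $W(t)\le\theta t^2/2$, with equality at $t=0$ and $t=1$. Convexity and integration by parts now give

$$\int_0^1\big(\varphi(w(r))-\varphi(\theta r)\big)dr\ge\int_0^1\varphi'(\theta r)(w(r)-\theta r)\,dr=\int_0^1\theta\varphi''(\theta r)\Big(\frac{\theta r^2}2-W(r)\Big)dr\ge0.\quad∎$$

Differentiating $h(p_\theta)$ shows that

$$B(\theta)=\frac1{\ln2}\int_0^1\Psi(e^{-\theta r})\,dr,\qquad\text{and clearly}\qquad A(\theta)=\int_0^1e^{\theta r}dr. \tag{6}$$

Consider an XOR sketch, with $Z_0=0$, and an element with $g_x\ne0$. By Lemma 3(a), Lemma 4 applies to $w=-\ln M_x$ and yields a number $\theta_x>0$. We use it with $\varphi(w)=e^w$, and with $\varphi(w)=e^{-kw}$ for each term of the series for $\Psi$. This gives

$$a_x\le1/A(\theta_x)\qquad\text{and}\qquad b_x\ge B(\theta_x). \tag{7}$$

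The same $\theta_x$ appears in both inequalities. In a parity bit of load $\theta_x/4$, the element would thus supply at least as much information and cost no more entropy.

### 3.3 Mixing different loads

It remains to rule out a gain from giving different elements different loads.

**LEMMA 5.** *The function $B$ decreases from $\infty$ to $0$, and $AB$ has a unique minimizer. The function $F$ is increasing, concave and less than 1, and $1/A(\theta)\le F(B(\theta))$ for all $\theta>0$.*

PROOF. The claim about $B$ follows from (6). Let $\gamma(t)=\int_0^1re^{-tr}dr$. Then

$$-B'(\theta)\ln2=\sum_{k\ge1}\frac{2k}{2k-1}\gamma(k\theta).$$

The function $t\gamma'(t)/\gamma(t)=t^2/(e^t-1-t)-2$ is decreasing. So each ratio $\gamma(k\theta)/\gamma(\theta)$ is nonincreasing in $\theta$, and hence so is $-B'/\gamma$.

Next put $t=\theta/2$ and $L(t)=\coth t-1/t$. We have $\gamma(\theta)=e^{-\theta}(A-A')$ and $A'/A=(1+L)/2$. Therefore

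$$\frac{-(1/A)'(\theta)}{\gamma(\theta)}=\Big(\frac t{\sinh t}\Big)^2\,\frac{1+L(t)}{1-L(t)} .$$

The logarithmic derivative of this expression in $t$ is $2L'/(1-L^2)-2L$. The expansion $L(t)=\sum_{i\ge1}2t/(t^2+i^2\pi^2)$ gives $L\le t/3$. Together with $(1-v)/(1+v)^2\ge1-3v$ for $v\ge0$, it also gives $L'\ge1/3-t^2/15$. So the logarithmic derivative is positive for $t\le0.8$.

It follows that the positive slope $(1/A)'/B'$ is strictly increasing on $(0,1.6]$. In other words, on this range $1/A$ is an increasing, strictly concave function of $B$.

The product $AB=4h(p_\theta)(e^\theta-1)/\theta^2$ tends to infinity as $\theta\to0$. Its derivative is positive for $\theta\ge1.6$, because there $\theta>2(1-e^{-\theta})$. So it has a minimizer, and every minimizer lies in $(0,1.6)$. At a minimizer the tangent to the curve $(B,1/A)$ passes through the origin. Strict concavity allows only one such point.

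The graph of $F$ consists of this tangent followed by the concave curve, so $F$ is increasing and concave. It is less than 1 because $A>1$. The last inequality is an equality for $\theta\le\theta^*$, and for $\theta>\theta^*$ it says that $AB\ge C^*$. ∎

By (7) and Lemma 5, $a_x\le F(b_x)$ for every $x$. Since $H(P_1)\le n$, inequality (5) gives our central bound, which is not asymptotic.

**LEMMA 6.** *For any vectors $g_x\in\mathbb F_2^n$ and any rate, the walk started at 0 satisfies $I\le T\,F(n/T)\le n/C^*$.*

### 3.4 From information to error

Draw $K\sim\mathrm{Poisson}(T)$ independent uniform elements of $\Omega$, each with a random sign. Let $S_1$ contain those with sign $+$ and $S_2$ those with sign $-$. The signed sum of their vectors is distributed as $Z_1$. If no element is repeated, this sum equals $sk(S_1)-sk(S_2)$, and $|S_1\Delta S_2|=K$.

**LEMMA 7.** *Let $\Phi:[0,\infty)\to[0,1]$ be a fixed concave function, positive on $(0,\infty)$. Under the assumptions of Theorem 1, suppose that (5) holds for every seed and every $T$. Then the worst-case MSE $R$ satisfies*

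$$R\ge m\Big(\frac{1-o(1)}{\Phi(n/m)}-1\Big).$$

PROOF. We may assume that the estimate $\hat s$ lies in $[0,m]$. We may also assume $R\le m/\Phi(n/m)$. By concavity and the boundedness of $n/m$, this gives $R=O(m^2/n)$.

Fix a small $\eta>0$ and let $T\in[(1-2\eta)m,(1-\eta)m]$. Apply the estimator to $Z_1$. The event $K>m$ contributes $o(1)$ to $\mathbf E[(\hat s-K)^2]$, by the Poisson tail bound. Repetitions with $K\le m$ contribute at most $m^4/|\Omega|=o(1)$. Hence $\mathbf E[(\hat s-K)^2]\le R+o(1)$.

The bias $\kappa(T)=\mathbf E[\hat s-K]$ is therefore $O(m/\sqrt n)$ throughout an interval of length $\eta m$. By the mean value theorem, we can choose $T$ in this interval with $\kappa'(T)=o(1)$.

Given $K$, the experiment does not depend on $T$. Differentiating the Poisson weights thus gives $\mathbf{Cov}(\hat s-K,K)=T\kappa'$, and so

$$\mathbf{Var}[\hat s]=\mathbf{Var}[\hat s-K]+(1+2\kappa')T .$$

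By (5), the seed and $Z_1$ together have Fisher information at most $\Phi(n/T)/T$ about $T$. The Cramér–Rao inequality gives $\mathbf{Var}[\hat s]\ge(1+\kappa')^2T/\Phi(n/T)$. Concavity gives $\Phi(n/T)\le(m/T)\Phi(n/m)$. Altogether,

$$R+o(1)\ge(1-o(1))\frac{(1-2\eta)^2m}{\Phi(n/m)}-(1+o(1))m .$$

Since $\Phi\le1$ and $\eta$ is arbitrary, the lemma follows. ∎

*Lower bound in Theorem 1.* Apply Lemmas 6 and 7 with $\Phi=F$. Since $n/m$ is bounded, $F(n/m)$ is bounded away from 1. The resulting bound is therefore $(1-o(1))\,mV(n/m)$.

*Lower bound in Theorem 2.* Let $X_i=0$ always. Let $Y_i=1$ with probability $p=1-J$, and $Y_i=0$ otherwise. The estimator sees $\bigoplus_iY_ig_i$, where $g_i=sk(\{(i,0),(i,1)\})$.

Each $Y_i$ is distributed as the parity of a Poisson variable of mean $\mu=-\frac12\ln(1-2p)\ge p$. So Lemma 6 applies, whatever the value of $k$. Since $dp/d\ln\mu=\mu(1-2p)$, the Fisher information about $p$ is at most $n/(C^*p^2(1-2p)^2)$.

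Put $\delta=1-J_0$. We may assume that the MSE is $O(\delta^2/n)$. As in Lemma 7, the bias then has derivative $o(1)$ at some $p\in[(1-\eta)\delta,\delta]$. At that point the Cramér–Rao inequality bounds the MSE below by $(1-o(1))(1-\eta)^2C^*\delta^2/n$. Letting $\eta\to0$ completes the proof.

### 3.5 Sketches without the XOR property

We now prove Theorem 3. We use the expansion

$$\Psi(M)=\ln\frac4{1-M}+o(1)\qquad(M\to1). \tag{8}$$

With (6), it gives $B(\theta)=\log_2(4e/\theta)+o(1)$ as $\theta\to0$. Since $A(\theta)-1\sim\theta/2$, this also verifies the claim $V(\beta)\sim2e\,2^{-\beta}$.

*Abelian groups.* Define

$$A_1(\theta)=1+\frac\theta2,\qquad B_1(\theta)=\frac1{\ln2}\int_0^1\Psi\Big(\frac1{1+\theta r}\Big)dr,\qquad C_1=\inf_{\theta>0}A_1(\theta)B_1(\theta).$$

Numerically, $C_1\approx4.57$, attained near $\theta=2.35$.

For $g_x\ne0$, Lemma 3(b) lets us apply Lemma 4 to $w=1/M_x-1$. Taking $\varphi(w)=1+w$ and $\varphi(w)=(1+w)^{-k}$ gives $a_x\le1/A_1(\theta_x)$ and $b_x\ge B_1(\theta_x)$. Hence (5) holds for the least nonnegative, nondecreasing concave function $\Phi_1$ that lies above all points $(B_1(\theta),1/A_1(\theta))$. Since $\Phi_1(\beta)\le\min(1,\beta/C_1)$, Lemma 7 proves the first claim.

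By (8), $1-1/A_1(\theta)\sim2e\,2^{-B_1(\theta)}$ as $\theta\to0$. Fix a small $\epsilon>0$, and choose $\theta_0$ such that

$$1-1/A_1(\theta)\ge(2e-\epsilon)2^{-B_1(\theta)}\qquad\text{for }\theta\le\theta_0 .$$

Let $\ell$ be the tangent at $\beta$ to the convex function $b\mapsto(2e-\epsilon)2^{-b}$. Then $1-1/A_1\ge\ell(B_1)$ for $\theta\le\theta_0$. For large $\beta$ the same holds for $\theta>\theta_0$, because there $1-1/A_1$ is bounded away from zero, while $\ell(B_1)\le\ell(0)\to0$.

Thus $\Phi_1\le1-\ell$, and $1/\Phi_1(\beta)-1\ge\ell(\beta)=(2e-\epsilon)2^{-\beta}$. Lemma 7 proves the second claim.

*Arbitrary summaries.* Let $S_1$ be a uniformly random subset of $\Omega$, and obtain $S_2$ by toggling the $K$ drawn elements. We give the estimator $sk(S_1)$ and all of $S_2$. This pair is a walk on $\mathbb F_2^n\times\mathbb F_2^\Omega$ whose steps change only the second component. It satisfies $H(P_0)=|\Omega|$ and $H(P_1)\le n+|\Omega|$.

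Let $\Phi_0(\beta)=\Psi^{-1}(\beta\ln2)$, which is increasing and concave. Jensen's inequality gives $a_x\le\int_0^1M_x\le\Phi_0(b_x)$, so (5) holds with $\Phi_0$. We again have $|S_1\Delta S_2|=K$ when no element is repeated, so the proof of Lemma 7 applies unchanged. By (8), $1/\Phi_0(\beta)-1\sim4\cdot2^{-\beta}$, which proves the last claim. ∎

## 4. NUMERICAL COMPARISON

This section evaluates asymptotic formulas; we have not run experiments. The figures for earlier schemes are first-order (delta method) variances and are not used in any proof.

### 4.1 Difference size

An uncompressed Odd Sketch with sampling rate $q$ has variance $m(A(4q/\beta)/q-1)$ [21]. The table shows the error divided by $m$, with the best $q\le1$ in the middle column.

| $\beta=n/m$ | Odd Sketch with sampling | Compressed Odd Sketch, $V(\beta)$ |
|---|---|---|
| $\to0$ | $6.177/\beta$ | $4.916/\beta$ |
| 2 | 2.09 | 1.46 |
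| 4 | 0.718 | 0.300 |
| 8 | 0.297 | 0.0205 |
| 16 | 0.136 | 0.000083 |

### 4.2 Jaccard similarity

In [19], each mismatching minhash adds two elements to the difference. For $J$ near 1, a difference of expected size $m$ therefore has variance about $2m$ before it is sketched. With $\theta=4m/n$, the relative variance of the estimate of $1-J$ is $4(A(\theta)+1)/(\theta n)$. Its minimum is $(e^2+1)/n\approx8.39/n$, attained at $\theta=2$. This agrees with the load $m/n=1/2$ found experimentally in [19].

Fixing the bins as in Section 2.2.2, without compression, gives the constant $\min_\theta4A(\theta)/\theta\approx6.18$. Compression lowers it to the optimal $4.916$. The price is a decoding step, and about $0.69\,n/(1-J_0)$ minhashes in place of $0.25\,n/(1-J_0)$.

## 5. CONCLUSION

For a known bound on the difference, we found the asymptotically optimal error of XOR sketches at every bounded ratio of bits to differing elements. A compressed Odd Sketch attains it. The lower bound rests on the submultiplicativity of visibility, which reduces an arbitrary linear map over $\mathbb F_2$ to single parity bits.

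The exact constant for $m\gg n$ remains open for arbitrary summaries. For sketches over general abelian groups we have placed it between $4.57$ and $4.92$. Our code is designed for the limit of large $n$, and it remains to be seen how much of the gain survives at a few hundred bits.
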